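# The least deficit under 0-or-$c$ announcements in sequential Groves mechanisms for public projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** No Groves mechanism balances the budget for a public project with cost $c$ and $n$ players. Apt and Estévez-Fernández showed that the deficit of the pivotal mechanism can be reduced when the players move sequentially and announce $0$ or $c$ as soon as they can settle the decision. They asked how the properties of these strategies extend to other Groves mechanisms. We determine what each property costs, in terms of the least deficit that a feasible Groves mechanism can guarantee under these strategies, for all types and all orders of the players.

If a player's departure from truth-telling may never hurt another player, the least deficit is $(1-\frac1n)c$, that of the pivotal mechanism. If each strategy has to be socially optimal, it is $\Theta(c/n)$. If only their vector has to maximize the social welfare among the vectors of optimal strategies, it is $(1+o(1))\sqrt{2\pi}\,n^{3/2}2^{-n}c$, and the pivotal mechanism attains it exactly when $n\le5$. With none of these requirements it is $(n-1)2^{1-n}c$. The bounds concern these particular strategies, and no participation constraint is imposed.

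## 1 Introduction

### 1.1 Motivation

Groves mechanisms use taxes to make truth-telling a dominant strategy. In the public project problem these taxes cannot always add up to zero. So a *feasible* mechanism, one that never needs outside funding, sometimes takes money away from the players. Following [2], we call the amount they lose the *deficit*. As long as the players are truthful, no feasible Groves mechanism welfare dominates the pivotal mechanism [1].

Apt and Estévez-Fernández [2] get around this by letting the players move one after another. In their two strategies a player is truthful while the decision is open, and announces $0$ or the cost $c$ once he can settle it. The strategies differ only in the treatment of one tie. In the pivotal mechanism they have the following properties.

- A player who switches from truth-telling to the first strategy does not hurt any truthful player [2, Theorem 2(ii)].
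- The second strategy is socially optimal for each player [2, Theorem 4(i)].
- When everybody follows the second strategy, no vector of optimal strategies yields a higher social welfare [2, Theorem 4(ii)].

The deficit can nevertheless come arbitrarily close to $(1-\frac1n)c$, which is almost the whole cost of the project. Both strategies remain optimal in every Groves mechanism, and [2] ends with the problem of extending the other claims to such mechanisms. This suggests asking how small the deficit can be made while a given property is retained.

### 1.2 Contributions

Table 1 gives the answer for each property. The worst case is taken over all types and all orders of the players, and the property has to hold in every order. The lower bounds apply to all feasible Groves mechanisms. The upper bounds are achieved by anonymous ones, with the strategies of [2] left unchanged. We put

$$B_n:=\max_{m\text{ odd}}\binom{n-1}{m}.$$

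| strategy | requirement | lower bound | upper bound |
|---|---|---|---|
| first | harmless | $1-\frac1n$ | $1-\frac1n$ |
| second | socially optimal | $\frac1{80n}$ for $n\ge3$ | $\frac{32+o(1)}{n}$ |
| second | welfare maximal | $\frac{n-1}{B_n+1}$ | $\frac{n-1}{B_n+1}$ for $n\le5$, $\ \frac{n+1}{B_n+1}$ for $n\ge6$ |
| either | none | $\frac{n-1}{2^{n-1}}$ | $\frac{n-1}{2^{n-1}}$ |

**Table 1.** The least worst-case deficit, as a fraction of $c$

So the first property leaves no room for improving the worst case of the pivotal mechanism. The other two are compatible with a deficit that vanishes as $n$ grows, but at very different rates. The separation between them rests on an extrapolation inequality for sums of functions that each ignore one argument (Lemma 4). This is our main technical result.

### 1.3 Related work

The closest work is [2], from which we take the model, the strategies and the description of optimal announcements. Apt and Markakis [3] study the same notions for the Vickrey auction and the Bailey–Cavallo mechanism. Both papers fix a mechanism and look for the best strategies. We fix the strategies and look for the best mechanism.

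For simultaneous moves, the worst-case design of Groves mechanisms for the public project was initiated by Naroditskiy et al. [10]. Guo [5] recently obtained a deficit of $O(1/\log\log n)$ times $\max(c,\sum_i\theta_i)$. Our deficits are asymptotically much smaller, but they rely on the optimal strategies of [2], which is a weaker solution concept than dominance.

Two of our tools are classical. The use of alternating sums over the vertices of a box to rule out budget balance goes back to Holmström [7] and Walker [11]. That polynomials of low degree permit budget balance goes back to Groves and Loeb [4]; see also Liu and Tian [8]. Exponentially small losses governed by binomial coefficients were found for auctions by Guo and Conitzer [6] and Moulin [9], and the two lower bounds of Section 4 are in their spirit. The upper bound of Section 5 uses the standard reproducing kernel of the Legendre polynomials.

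### 1.4 Plan of the paper

Section 2 describes the deficit functions of Groves mechanisms. Section 3 introduces the sequential setting and the three properties. In Section 4 we treat the two cases with an exponentially small deficit, and in Section 5 the two requirements on individual strategies. Section 6 discusses limitations and open problems. The longer proofs are in the Appendix.

## 2 Preliminaries

There are $n\ge2$ players. We choose the unit of money so that $c=1$. For a vector $x$ of any length, $\sigma(x)$ is the sum of its entries. For a set $K$ of players, $x_K$ and $x_{-K}$ list the entries inside and outside $K$. We write $a^+:=\max(a,0)$.

**Public project problem.** Player $i$ has a type $\theta_i\in[0,1]$ and announces some $x_i\in[0,1]$. The project takes place, $f(x)=1$, if $\sigma(x)\ge1$. Otherwise $f(x)=0$. A ***Groves mechanism*** $t$ is given by the taxes

$$t_i(x):=f(x)\Big(\sigma(x_{-i})-\frac{n-1}{n}\Big)+h_i(x_{-i}),$$

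where $h_1,\dots,h_n$ are arbitrary real functions. The final utility of player $i$ is

$$u_i(x,\theta_i):=f(x)\Big(\theta_i-\frac1n\Big)+t_i(x),$$

and the ***social welfare*** is $\sum_iu_i(x,\theta_i)$. The ***deficit*** is

$$W(x):=-\sum_{i=1}^nt_i(x).$$

Its sign is opposite to the one used in [2]. The mechanism is ***feasible*** if $W(x)\ge0$ for all $x\in[0,1]^n$. It is ***anonymous*** if all $h_i$ are the same symmetric function. The ***pivotal mechanism*** $t^p$ uses $h^p_i(y):=\min\big(0,\frac{n-1}n-\sigma(y)\big)$.

We call a function of several arguments ***decomposable*** if it is a finite sum of functions each of which is independent of at least one argument. Our mechanisms are built from three statistics:

$$k(x):=|\{i:x_i=1\}|,\qquad \ell(x):=|\{i:0<x_i<1\}|,\qquad Y(x):=\sum_{i:\,x_i<1}x_i .$$

Thus $\sigma=k+Y$.

**Lemma 1.**

(i) *A function $W$ on $[0,1]^n$ is the deficit of a Groves mechanism iff $W+(n-1)(1-\sigma)^+$ is decomposable. If $W$ is also symmetric, the mechanism can be chosen anonymous.*

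(ii) *Every polynomial in $k,\ell,Y$ of total degree less than $n$ is decomposable.*

(iii) *If $P$ is decomposable, then $\sum_{T\subseteq\{1,\dots,n\}}(-1)^{|T|}P(x'_T,x_{-T})=0$ for all $x,x'$.*

**Proof.** (i) Adding up the taxes gives

$$W+(n-1)(1-\sigma)^+=\sum_i\Big(\frac{n-1}n-\sigma(x_{-i})-h_i(x_{-i})\Big),$$

and the $i$th summand can be any function of $x_{-i}$. If $W$ is symmetric, average a decomposition over all permutations of the players.

(ii) Each statistic is a sum of functions of one argument. After expansion every term involves fewer than $n$ arguments.

(iii) For a summand that ignores argument $i$, the terms for $T$ and $T\cup\{i\}$, where $i\notin T$, cancel. $\Box$

## 3 Sequential Groves mechanisms

The players now move in some order, on which the mechanism does not depend. A ***strategy*** of player $i$ maps the earlier announcements and his type to an announcement. It is ***optimal*** if this announcement always maximizes $u_i$, whatever fixed announcements the later players make. Truth-telling is optimal.

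Throughout, $A$ is the sum of the announcements made before player $i$ moves. We speak of a ***tie*** if $i$ is last and $A+\theta_i=1$. The next lemma is essentially [2, Lemma 3].

**Lemma 2.** *In any Groves mechanism a strategy of player $i$ is optimal iff its announcement $z$ always satisfies the following.*

(i) *If $A+\theta_i<1$, then $z=\theta_i$ when $i$ is not last, and $A+z<1$ when $i$ is last.*

(ii) *If $A+\theta_i\ge1$ and there is no tie, then $A+z\ge1$.*

Suppose that all players use optimal strategies. The ***deciding player*** is the first one with $A+\theta_i\ge1$, or the last player if there is no such player. By Lemma 2 his predecessors are truthful and his announcement leads to an efficient decision. So if $x$ is the ***outcome***, that is, the resulting vector of announcements, then the social welfare equals

$$(\sigma(\theta)-1)^+-W(x). \tag{1}$$

The first strategy of [2] is

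$$s_i:=\begin{cases}\theta_i&\text{if }A+\theta_i<1\text{ and }i\text{ is not last},\\0&\text{if }A+\theta_i<1\text{ and }i\text{ is last},\\1&\text{if }A+\theta_i\ge1.\end{cases}$$

The second one, $s_i^*$, is the same, except that it announces $0$ in a tie with $\theta_i>\frac1n$. Both are optimal by Lemma 2. We write $s$ and $s^*$ for the two vectors of strategies, and $\hat s$ for either of them.

The ***worst-case deficit*** $\Delta(t,\hat s)$ is the supremum of $W$ over the outcomes of $\hat s$, for all types and all orders. We say that in the mechanism $t$ the vector $\hat s$ is

- ***harmless*** if, when all other players are truthful, none of them loses utility when a player $i$ switches from truth-telling to $\hat s_i$;
- ***socially optimal*** if, when all other players are truthful, no optimal strategy of a player $i$ yields a higher social welfare than $\hat s_i$;
- ***welfare maximal*** if no vector of optimal strategies yields a higher social welfare than $\hat s$.

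Each condition has to hold for all types and all orders. By [2, Theorems 2 and 4], in the pivotal mechanism $s$ is harmless, and $s^*$ is socially optimal and welfare maximal.

**Note 1.** $\Delta(t^p,\hat s)=1-\frac1n$.

**Proof.** If the project takes place, then some player announces $1$. The others pay nothing and he pays at most $1-\frac1n$. This amount is approached when he is last and the other types are small and positive. If the project is cancelled, everybody pays less than $\frac1n$, and a player with the largest announcement pays nothing. $\Box$

To establish the last two properties for other mechanisms, we use the following conditions on the deficit.

- **(M0)** $W(0,x_{-i})\le W(x)$ whenever $\sigma(x)<1$.
- **(M1)** $W(1,x_{-i})\le W(x)$ whenever $\sigma(x)\ge1$.
- **(M1′)** $W(\mathbf 1_K,x_{-K})\le W(x)$ whenever $\sigma(x)\ge1$ and $\sigma(x_{-K})<1$.
- **(T)** If $\sigma(x_{-i})<1$, then $W(0,x_{-i})-W(1,x_{-i})$ has the sign of $\sigma(x_{-i})-(1-\frac1n)$.

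Here $\mathbf 1$ and $\mathbf 0$ denote constant vectors. Clearly (M1) implies (M1′).

**Lemma 3.** *Suppose that a Groves mechanism satisfies (M0), (M1′) and (T), and that $W(\mathbf 0)\ge0$ and $W(\mathbf 1)\ge0$. Then it is feasible and $s^*$ is welfare maximal. If it also satisfies (M1), then $s^*$ is socially optimal.*

## 4 Exponentially small deficits

We begin with the case in which only feasibility is required.

**Theorem 1.** *For all $n\ge2$ and $\hat s\in\{s,s^*\}$, the minimum of $\Delta(t,\hat s)$ over the feasible Groves mechanisms $t$ equals*

$$\frac{n-1}{2^{n-1}}.$$

*It is attained by an anonymous mechanism.*

In particular, no feasible Groves mechanism makes these strategies balance the budget for all types and all orders.

In the mechanism we construct, the deficit depends on the parity of the number of players who announce $1$. So the players could sometimes raise the social welfare by abandoning $\hat s$. The next result shows that ruling this out costs only a factor of order $\sqrt n$.

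**Theorem 2.**

(i) *Let $n\ge2$. If $\hat s\in\{s,s^*\}$ is welfare maximal in a feasible Groves mechanism $t$, then*

$$\Delta(t,\hat s)\ge\frac{n-1}{B_n+1}.$$

(ii) *Let $n\ge6$. There is an anonymous feasible Groves mechanism $t$ in which $s^*$ is welfare maximal and*

$$\Delta(t,s^*)\le\frac{n+1}{B_n+1}.$$

By Stirling's formula both bounds equal $(1+o(1))\sqrt{2\pi}\,n^{3/2}2^{-n}$. They also tell us when the pivotal mechanism is the best choice.

**Corollary 1.** *Among the feasible Groves mechanisms in which $s^*$ is welfare maximal, the pivotal mechanism minimizes $\Delta(t,s^*)$ iff $n\le5$.*

**Proof.** For $n\le5$ we have $B_n=n-1$, so the lower bound is the value in Note 1. For $n\ge6$ we have $B_n\ge\binom{n-1}3\ge2(n-1)$, and $\frac{n+1}{2n-1}<\frac{n-1}n$. $\Box$

**Example 1.** Take ten players. The first nine have type $0.01$ and the last has type $0.95$. The first nine are truthful, the last announces $1$, and the project takes place. Table 2 compares the pivotal mechanism with the mechanisms constructed in the Appendix. $\Box$

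| mechanism | deficit in this example | guarantee for all types and orders |
|---|---|---|
| pivotal | $0.81$ | $9/10$ |
| Theorem 2(ii) | $\approx0.080$ | $11/127$ |
| Theorem 1 | $\approx0.017$ | $9/512$ |

**Table 2.** Deficits for ten players

## 5 Requirements on individual strategies

Welfare maximality compares whole vectors of strategies. Social optimality also constrains a player whose predecessors did not follow $\hat s$, for instance because they passed the cost of the project by truthful announcements. This difference raises the least deficit from exponentially small to order $1/n$.

**Theorem 3.**

(i) *Let $n\ge3$. If $\hat s\in\{s,s^*\}$ is socially optimal in a feasible Groves mechanism $t$, then*

$$\Delta(t,\hat s)\ge\frac1{80n}.$$

(ii) *Let $n\ge6$ and $\eta:=1/(B_n+1)$. There is an anonymous feasible Groves mechanism $t$ in which $s^*$ is both socially optimal and welfare maximal, and*

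$$\Delta(t,s^*)\le n\eta+(1+n\eta)\,\frac{2(n-1)}{\lfloor n/4\rfloor^2}=\frac{32+o(1)}n .$$

Part (ii) carries both claims of [2, Theorem 4] over to mechanisms with a vanishing deficit. The proof of part (i) uses only one order, and only the fact that the strategy of the last player is socially at least as good as truth-telling.

The idea behind (i) is to compare the deficits after the last player's announcements $0$ and $1$. This yields a decomposable function of the earlier announcements. It is small while their sum is below $1$, and social optimality forces it to grow steeply above $1$. The following lemma limits such growth.

**Lemma 4.** *Let $r\ge1$ and let $H:[0,1]^{r+1}\to\mathbb R$ be decomposable. Suppose that $|H(y)|\le\Delta$ whenever $0<\sigma(y)<1$. Then for every $\delta\in\big(0,\frac1{4r^2}\big)$ there is a $y$ with $\sigma(y)=1+\delta$ and $H(y)\le20\Delta$.*

For polynomials of degree $r$ in $\sigma(y)$, the scale $r^{-2}$ is familiar from the inequalities of Chebyshev and Markov. The lemma shows that arbitrary decomposable functions obey the same scale. It assumes neither continuity nor measurability.

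Finally, harmlessness allows no improvement of the worst case at all.

**Theorem 4.** *Let $n\ge2$ and let $s$ be harmless in a feasible Groves mechanism $t$. Then*

(i) *$\Delta(t,s)\ge1-\frac1n$,*

(ii) *if $t$ is anonymous, then $t_i(x)\le t^p_i(x)$ for all $i$ and $x$.*

So among the anonymous feasible Groves mechanisms for which [2, Theorem 2(ii)] holds, the pivotal mechanism is best for every player at every vector of announcements.

## 6 Concluding remarks

We have determined the least worst-case deficit compatible with each of three properties of the strategies of [2], and with none of them. The answer is exact in two cases, within a factor $\frac{n+1}{n-1}$ in the third, and within a constant factor in the fourth.

The lower bounds concern $s$ and $s^*$. They do not cover optimal strategies in which the deciding player's announcement conveys more than the decision. Our mechanisms are feasible at every vector of announcements, but their deficit can be large at vectors that $s$ and $s^*$ never produce. They are also discontinuous and, as in [5, 10], they carry no participation guarantee.

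It remains open whether the same bounds are attained by continuous mechanisms, what the exact value in Theorem 2 is for $n\ge6$, and what the right constant in Theorem 3 is.

## Appendix

**Proof of Lemma 2.** Let $R$ be the sum of the later announcements. The utility of player $i$ is $f(x)(A+\theta_i+R-1)+h_i(x_{-i})$. So $z$ is optimal iff for all possible $R$

$$A+\theta_i+R>1\ \Rightarrow\ A+z+R\ge1,\qquad A+\theta_i+R<1\ \Rightarrow\ A+z+R<1 .$$

For the last player $R=0$, and this is the claim. For the other players (i) and (ii) are clearly sufficient. They are also necessary, since $R$ can take any value in $[0,1]$. If (i) fails, an implication is violated by $R=(1-A-z)^+$ when $z>\theta_i$, and by $R=1-A-\frac12(z+\theta_i)$ when $z<\theta_i$. If (ii) fails, take $R=\frac12(1-A-z)$. $\Box$

**Proof of Lemma 3.** If $\sigma(x)<1$, then $W(x)\ge W(\mathbf 0)$ by repeated use of (M0). Otherwise $W(x)\ge W(\mathbf 1)$ by (M1′). So the mechanism is feasible.

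By (1), the other claims amount to comparing deficits. Fix the types and the order, and let $x$ be the outcome of some vector of optimal strategies. Let $i$ be the deciding player and let $K$ consist of him and his successors. Then $x_{-K}=\theta_{-K}$ and $A=\sigma(x_{-K})<1$.

*Case 1* $A+\theta_i<1$. Then $\sigma(x)<1$ and the outcome of $s^*$ is $(0,x_{-i})$. Apply (M0).

*Case 2* $A+\theta_i\ge1$ and there is no tie. Then $\sigma(x)\ge1$ and the outcome of $s^*$ is $(\mathbf 1_K,x_{-K})$. Apply (M1′).

*Case 3* There is a tie. By (M0) and (M1′), $W(x)\ge\min\big(W(0,x_{-i}),W(1,x_{-i})\big)$. The strategy $s^*_i$ announces $0$ iff $A<1-\frac1n$, so by (T) it attains this minimum.

Hence $s^*$ is welfare maximal.

Now assume (M1), and let all players other than $i$ be truthful. If $A+\theta_i<1$, then either $i$ is not last and has no choice, or (M0) applies. A tie with $A<1$ is handled as in Case 3. In all remaining situations every optimal announcement makes the project take place and $s^*_i$ announces $1$, so (M1) applies. $\Box$

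### Common ingredients

*Test vectors.* Fix $\varepsilon\in(0,\frac1n)$. Let $x^T$ have entries $1$ on $T$ and $\varepsilon$ elsewhere. If $T\ne\emptyset$, then $x^T$ is an outcome of both $s$ and $s^*$: take the types $x^T$ and let the members of $T$ move last.

Let $\overline W_j$ be the average of $W(x^T)$ over the sets $T$ of size $j$. Since $(1-\sigma(x^T))^+=0$ for $T\neq\emptyset$, Lemma 1(i) and (iii) give, for every feasible Groves mechanism,

$$\sum_{j=1}^n(-1)^{j+1}\binom nj\overline W_j=\overline W_0+(n-1)(1-n\varepsilon)\ge(n-1)(1-n\varepsilon). \tag{2}$$

*A basic deficit function.* Suppose that the numbers $Q(0),\dots,Q(n)$ satisfy

$$Q(0)=n-1,\qquad\sum_{j=0}^n(-1)^j\binom njQ(j)=0. \tag{3}$$

Their $n$th difference vanishes, so they are the values of a polynomial $Q$ of degree less than $n$. Then $Q(k)+Y\big(Q(k+1)-Q(k)\big)$ has total degree less than $n$. By Lemma 1,

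$$W_Q:=Q(k)+Y\big(Q(k+1)-Q(k)\big)-(n-1)(1-\sigma)^+$$

is the deficit of an anonymous Groves mechanism. It remains so after adding symmetric decomposable functions. Explicitly,

$$W_Q=\begin{cases}YQ(1)-(n-1)(Y-1)^+&\text{if }k=0,\\(1-Y)Q(k)+YQ(k+1)&\text{if }k\ge1.\end{cases} \tag{4}$$

The value $Q(n+1)$ plays no role, because $k=n$ implies $Y=0$.

*A penalty.* The function $\Pi(x):=|\{i:Y(x_{-i})>1\}|$ is symmetric and decomposable. Call $x$ *regular* if $\Pi(x)=0$.

**Note 2.**

(i) *Every outcome of $s$ or $s^*$ has $Y<1$ and $\ell<n$. In particular, it is regular.*

(ii) *If $x$ is regular and $Y>1$, then $\ell=n$ and $x_i\ge Y-1$ for all $i$. Hence $Y\ge n(Y-1)$, that is, $(n-1)(Y-1)\le1$.*

**Proof.** (i) The announcements before the deciding player add up to less than $1$, and all others are $0$ or $1$. (ii) If $x_i\in\{0,1\}$, then $Y(x_{-i})=Y>1$, which is excluded. So $\ell=n$ and $Y-x_i\le1$ for all $i$. $\Box$

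### Proof of Theorem 1

*Lower bound.* We have $0\le\overline W_j\le\Delta(t,\hat s)$ for $j\ge1$. So the left side of (2) is at most $2^{n-1}\Delta(t,\hat s)$. Let $\varepsilon\to0$.

*Upper bound.* Let $D:=(n-1)/2^{n-1}$. Put $Q(0):=n-1$, and for $1\le j\le n$ put $Q(j):=D$ if $j$ is odd and $Q(j):=0$ if $j$ is even. Then (3) holds. By (4), when $Y\le1$ the function $W_Q$ equals $DY$ for even $k$ and $D(1-Y)$ for odd $k$.

Define

$$e:=(-1)^{n-1-\ell}\,DY(1-Y),\qquad E(x):=\sum_{T\subsetneq\{1,\dots,n\}}(-1)^{n-1-|T|}\,e(x_T,\mathbf 0_{-T}).$$

The function $E$ is symmetric and decomposable. If some $x_i\in\{0,1\}$, then $e(x_T,\mathbf 0_{-T})$ does not depend on whether $i\in T$. In that case the sum extended to all $T$ vanishes, so $E(x)=e(x)$. If instead $\ell(x)=n$, the signs cancel and

$$E(x)=D\sum_{T\subsetneq\{1,\dots,n\}}\sigma(x_T)\big(1-\sigma(x_T)\big). \tag{5}$$

Let $W:=W_Q+E+M\Pi$, where $M:=\sup|W_Q+E|<\infty$. Then $W\ge0$ at all vectors that are not regular. Let $x$ be regular.

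*Case 1* $\ell<n$. Then $Y\le1$ by Note 2(ii). So $W$ equals $DY\pm DY(1-Y)$ or $D(1-Y)\pm DY(1-Y)$. All these numbers lie in $[0,D]$.

*Case 2* $\ell=n$ and $Y\le1$. Then $W_Q=DY$ and all terms of (5) are nonnegative. So $W\ge0$.

*Case 3* $\ell=n$ and $\delta:=Y-1>0$. By regularity all terms of (5) are nonnegative. By Note 2(ii), $x_i\ge\delta$ for all $i$. So for $1\le|T|\le n-2$, both $\sigma(x_T)$ and $1-\sigma(x_T)=\sigma(x_{-T})-\delta$ are at least $\delta$. One of them is at least $\frac12$, so their product is at least $\delta/2$. Using $Y\ge n\delta$ and $n-1=2^{n-1}D$, we get

$$W\ge Dn\delta-(n-1)\delta+D(2^n-n-2)\frac\delta2=D\delta\Big(\frac n2-1\Big)\ge0 .$$

So the mechanism is feasible. By Note 2(i) all outcomes fall under Case 1, and hence $\Delta(t,\hat s)\le D$. $\Box$

### Proof of Theorem 2

(i) Let $T\ne\emptyset$ and $i\notin T$. Take the types $x^T$ and an order that ends with the members of $T$ followed by $i$. Truth-telling yields $x^T$, while $\hat s$ yields $x^{T\cup\{i\}}$. By welfare maximality and (1), $W(x^{T\cup\{i\}})\le W(x^T)$. Averaging gives

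$$\Delta(t,\hat s)\ge\overline W_1\ge\dots\ge\overline W_n\ge\overline W_{n+1}:=0 .$$

The partial sums of the coefficients in (2) satisfy

$$\sum_{j=1}^m(-1)^{j+1}\binom nj=1+(-1)^{m+1}\binom{n-1}m\le1+B_n .$$

By summation by parts, the left side of (2) is therefore at most

$$(1+B_n)\sum_{m=1}^n(\overline W_m-\overline W_{m+1})=(1+B_n)\overline W_1 .$$

Let $\varepsilon\to0$.

(ii) Fix an odd $m$ with $\binom{n-1}m=B_n$. Since $n\ge6$, we have $3\le m\le n-1$. Put

$$\eta:=\frac1{B_n+1},\qquad D:=(n-1)\eta .$$

Let $Q(0):=n-1$, let $Q(j):=D$ for $1\le j\le m$, and let $Q(j):=0$ for $m<j\le n$. The above formula for the partial sums shows that (3) holds. By (4),

$$W_Q=\begin{cases}DY-(n-1)(Y-1)^+&\text{if }k=0,\\D&\text{if }1\le k<m,\\D(1-Y)&\text{if }k=m,\\0&\text{if }k>m.\end{cases} \tag{6}$$

We add two polynomials of degree less than $n$:

$$\Lambda(k):=\frac\eta n\binom{n-k}{n-1},\qquad J(\ell):=\frac{Q(n-\ell)}{n-1}.$$

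We have $\Lambda(0)=\eta$, $\Lambda(1)=\eta/n$ and $\Lambda(k)=0$ for $2\le k\le n$. The function $J$ is nondecreasing on $\{0,\dots,n\}$, with $J(0)=0$, $J(n-1)=\eta$ and $J(n)=1$.

Put $W^\circ:=W_Q+\Lambda(k)$. For $\sigma(x_{-i})<1$,

$$W^\circ(0,x_{-i})-W^\circ(1,x_{-i})=D\Big(\sigma(x_{-i})-1+\frac1n\Big). \tag{7}$$

Our mechanism has the deficit

$$W:=W^\circ+J(\ell)+M\Pi,\qquad M:=2\sup|W^\circ+J(\ell)| .$$

By Note 2(i) and (6), $W\le D+2\eta=(n+1)\eta$ at every outcome.

It remains to check the assumptions of Lemma 3. We have $W(\mathbf 0)=\eta$ and $W(\mathbf 1)=0$. For $\sigma<1$ we have $W=DY+\eta+J(\ell)$, which gives (M0). Condition (T) follows from (7), since both vectors are regular and have the same $\ell$.

For (M1′), let $x':=(\mathbf 1_K,x_{-K})$. This vector has $k(x')\ge1$ and $Y(x')<1$, so it is regular. Moreover, $\sigma(x')\ge\sigma(x)$, $k(x')\ge k(x)$ and $\ell(x')\le\ell(x)$.

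*Case 1* $x$ is not regular. Then $W(x)\ge W(x')$ by the choice of $M$.

*Case 2* $x$ is regular and $Y(x)\le1$. By (6), at all vectors with $\sigma\ge1$ and $Y\le1$ we have

$$W_Q=D\min\big(1,(m+1-\sigma)^+\big).$$

This is nonincreasing in $\sigma$. So none of the terms $W_Q$, $\Lambda$, $J$ increases from $x$ to $x'$.

*Case 3* $x$ is regular and $Y:=Y(x)>1$. By Note 2(ii), $k(x)=0$, $\ell(x)=n$ and

$$W(x)=D-(1-\eta)(n-1)(Y-1)+\eta+1\ge D+2\eta\ge W(x'). \qquad\Box$$

### Proof of Lemma 4

We construct signed weights on a grid that annihilate every decomposable function. They are nonnegative on the layer $\sigma=1+\delta$, and all other weight lies in $0<\sigma<1$. The point is that the top layer carries a constant fraction of the total absolute weight.

*Step 1: a distribution for one coordinate.* Let $L:=4r$ and $\beta:=1/r$. For $b=1,\dots,L+1$ put

$$\varphi(b):=\sqrt{2/L}\,\sin\frac{\pi(b-1)}L,\qquad w(b):=\varphi(b)^2 .$$

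Then $w(1)=w(L+1)=0$, $\sum_bw(b)=1$, and

$$\sum_{b=1}^L\big(\varphi(b+1)-\varphi(b)\big)^2=4\sin^2\frac\pi{2L}\le\frac{\pi^2}{L^2}\le\beta^2 .$$

For $b=1,\dots,L$ put

$$\rho(b):=\frac{w(b)+w(b+1)}2,\qquad\xi(b):=\frac{w(b)-w(b+1)}{w(b)+w(b+1)} .$$

Then $\rho$ is a strictly positive probability distribution. Below, $\mathbb E$ is the expectation when $b,a_1,\dots,a_r$ are drawn independently from $\rho$. Clearly $|\xi|\le1$ and $\mathbb E\,\xi(b)=0$. Since $(\varphi(b)+\varphi(b+1))^2\le2(w(b)+w(b+1))$, we also have

$$\rho(b)\xi(b)^2\le\big(\varphi(b+1)-\varphi(b)\big)^2 .$$

Hence $\mathbb E\,\xi(b)^2\le\beta^2$.

*Step 2: the weights.* For $a=(a_1,\dots,a_r)\in\{1,\dots,L\}^r$ define

$$G_b(q):=\frac{(1-q)+\xi(b)(1+q)}{(1-q)+\beta(1+q)},\qquad F_a(q):=(1-q)^2\prod_{j=1}^rG_{a_j}(q)=\sum_{\nu\ge0}\lambda_\nu(a)\,q^\nu .$$

The denominator has no zero with $|q|\le1$, so the real coefficients $\lambda_\nu(a)$ decay geometrically. We have $\lambda_0(a)=\prod_j\frac{1+\xi(a_j)}{1+\beta}\ge0$ and

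$$\mathbb E\,\lambda_0(a)=(1+\beta)^{-r}\ge1/\mathrm e. \tag{8}$$

Let $|q|=1$. Then $(1-q)\overline{(1+q)}$ is purely imaginary. So for real $\alpha$,

$$|(1-q)+\alpha(1+q)|^2=|1-q|^2+\alpha^2|1+q|^2 .$$

It follows that $\mathbb E|G_b(q)|^2\le1$. Further,

$$G_b'(q)=\frac{2(\xi(b)-\beta)}{\big((1-q)+\beta(1+q)\big)^2},$$

and therefore

$$\mathbb E\,|(1-q)^2G_b'(q)|^2\le4\,\mathbb E(\xi(b)-\beta)^2\le8\beta^2 .$$

Let $\|\cdot\|$ be the $L^2$ norm with respect to $a$ and a uniformly distributed point $q$ of the unit circle. By the product rule, the triangle inequality and the independence of the $a_j$,

$$\|F'\|\le2\|1-q\|+r\sqrt8\,\beta=4\sqrt2 .$$

The Cauchy–Schwarz inequality and Parseval's identity now give

$$\sum_{\nu\ge1}\mathbb E|\lambda_\nu(a)|\le\Big(\sum_{\nu\ge1}\nu^{-2}\Big)^{1/2}\Big(\sum_{\nu\ge1}\nu^2\,\mathbb E\,\lambda_\nu(a)^2\Big)^{1/2}=\frac\pi{\sqrt6}\,\|F'\|\le\frac{4\pi}{\sqrt3}. \tag{9}$$

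*Step 3: the grid.* Let $N:=4r^2+1$ and $\gamma:=(1+\delta)/N$. The assumption on $\delta$ gives $(N-1)\gamma<1$. For $\nu\ge0$ put

$$y(a,\nu):=\gamma\cdot\big(a_1,\dots,a_r,\,(N-\nu-\sigma(a))^+\big).$$

Since $1\le\sigma(a)\le N-1$, these points lie in $[0,1]^{r+1}$. Their sum is $1+\delta$ for $\nu=0$, and lies in $(0,1)$ for $\nu\ge1$. There are only finitely many distinct points, so the series below converge absolutely. We claim that

$$\mathbb E\sum_{\nu\ge0}\lambda_\nu(a)\,H(y(a,\nu))=0. \tag{10}$$

By linearity it suffices to prove this when $H$ ignores one argument.

*Case 1* $H$ ignores the last argument. Then $H(y(a,\nu))$ does not depend on $\nu$, and $\sum_\nu\lambda_\nu(a)=F_a(1)=0$.

*Case 2* $H$ ignores argument $j\le r$. Then $H(y(a,\nu))$ is determined by $a_{-j}$ and $\nu+a_j$. For fixed $a_{-j}$, the sum of $\rho(a_j)\lambda_\nu(a)$ over the pairs with a given value of $\nu+a_j$ is a coefficient of the power series $\sum_{a_j}\rho(a_j)q^{a_j}F_a(q)$. This series vanishes, because it has the factor

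$$\sum_{b=1}^Lq^b\rho(b)\big((1-q)+\xi(b)(1+q)\big)=\sum_{b=1}^L\big(q^bw(b)-q^{b+1}w(b+1)\big)=0 .$$

This proves (10). Together with (9) and the assumption on $H$, it yields

$$\mathbb E\big[\lambda_0(a)H(y(a,0))\big]\le\frac{4\pi}{\sqrt3}\,\Delta .$$

By (8) and $\lambda_0\ge0$, some $a$ satisfies $H(y(a,0))\le\frac{4\pi\mathrm e}{\sqrt3}\Delta\le20\Delta$. $\Box$

### Proof of Theorem 3

(i) Let player $n$ be last, and put $\Delta:=\Delta(t,\hat s)$, which we may assume finite. Let $P:=W+(n-1)(1-\sigma)^+$. For $y\in[0,1]^{n-1}$ define

$$H(y):=W(y,0)-W(y,1)+(n-1)(\sigma(y)-1)^+ .$$

Then

$$H(y)=P(y,0)-P(y,1)+(n-1)(\sigma(y)-1).$$

By Lemma 1, $P$ is decomposable. Its summands that ignore $x_n$ cancel in this difference, and each other summand ignores an entry of $y$. The last term is decomposable because $n-1\ge2$. So $H$ is a decomposable function of $n-1$ arguments.

If $0<\sigma(y)<1$, then both $(y,0)$ and $(y,1)$ are outcomes of $\hat s$. Their deficits lie in $[0,\Delta]$, so $|H(y)|\le\Delta$.

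If $\sigma(y)=1+\delta$ with $\delta>0$, take the types $(y,0)$ and let the first $n-1$ players be truthful. Then $\hat s_n$ announces $1$, while truth-telling announces $0$. By social optimality and (1), $W(y,1)\le W(y,0)$. Hence $H(y)\ge(n-1)\delta$.

Lemma 4 with $r=n-2$ now gives $(n-1)\delta\le20\Delta$ for all positive $\delta<\frac1{4(n-2)^2}$. Therefore

$$\Delta\ge\frac{n-1}{80(n-2)^2}\ge\frac1{80n}.$$

(ii) We keep $m$, $\eta$, $D$ and $W^\circ=W_Q+\Lambda(k)$ from the proof of Theorem 2(ii), and introduce three more polynomials.

First, let $g:=\lfloor n/4\rfloor$ and let $\mathcal L_j$ be the Legendre polynomial of degree $j$, shifted to $[0,1]$. These polynomials are orthogonal on $[0,1]$, satisfy $\int_0^1\mathcal L_j^2=\frac1{2j+1}$, and are at least $1$ on $[1,\infty)$. Put

$$Z:=\frac1{g^2}\sum_{j=0}^{g-1}(2j+1)\mathcal L_j,\qquad p(Y):=2(n-1)\int_0^YZ(\tau)^2\,d\tau .$$

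Then $Z\ge1$ on $[1,\infty)$ and $\int_0^1Z^2=g^{-2}$. So $p$ is a nondecreasing polynomial of degree $2g-1$ with

$$p(0)=0,\qquad p(1)=\frac{2(n-1)}{g^2},\qquad p(Y)-p(1)\ge2(n-1)(Y-1)\ \text{ for }Y\ge1. \tag{11}$$

Next, put

$$\chi(k):=\binom{n-k}{\lceil n/2\rceil}\Big/\binom n{\lceil n/2\rceil}+\eta(n-k).$$

This polynomial has degree $\lceil n/2\rceil$. It satisfies $\chi(0)=1+n\eta$, $\chi(n)=0$, and $\chi(k)-\chi(k+1)\ge\eta$ for $0\le k<n$. Moreover, $\kappa:=\chi(0)-\chi(1)\ge\frac12$.

Finally, put

$$S(k):=\frac1{n-2}\Big(n-k-\binom{n-k}{n-1}\Big).$$

This polynomial has degree $n-1$. We have $S(0)=0$, and $S$ is nonincreasing on $\{1,\dots,n\}$, with $S(1)=1$ and $S(n)=0$.

Our mechanism has the deficit

$$W:=W^\circ+\chi(k)\,p(Y)+\kappa\,p\big(1-\tfrac1n\big)\,S(k).$$

The product $\chi(k)p(Y)$ has total degree $\lceil n/2\rceil+2g-1\le n-1$. So by Lemma 1, $W$ is the deficit of an anonymous Groves mechanism.

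At an outcome we have $Y<1$ and $W^\circ\le D+\eta=n\eta$. The other two terms add up to at most $\chi(0)p(1)$ if $k=0$, and to at most $(\chi(1)+\kappa)p(1)=\chi(0)p(1)$ if $k\ge1$. By (11) this gives the stated bound.

It remains to check the assumptions of Lemma 3. We have $W(\mathbf 0)=\eta$ and $W(\mathbf 1)=0$. For $\sigma<1$ we have $W=DY+\eta+\chi(0)p(Y)$, which gives (M0). For $Y=\sigma(x_{-i})<1$, equation (7) gives

$$W(0,x_{-i})-W(1,x_{-i})=D\big(Y-1+\tfrac1n\big)+\kappa\big(p(Y)-p(1-\tfrac1n)\big),$$

and (T) follows.

For (M1), let $\sigma(x)\ge1$ and $x_i<1$. Raising $x_i$ to $1$ changes $(k,Y)$ to $(k+1,Y')$, where $0\le Y'\le Y$. The term $\Lambda$ does not increase.

*Case 1* $k\ge1$. The term with $S$ does not increase. By (6), $W_Q$ increases by at most $D(Y-1)^+$. By (11), $\chi(k)p(Y)$ decreases by at least $\eta\,p(Y)\ge2D(Y-1)^+$.

*Case 2* $k=0$. Then $Y\ge1$. By (6), $W_Q$ increases by at most $(n-1)(Y-1)$. By (11), the sum of the last two terms of $W$ decreases by at least

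$$\kappa\big(p(Y)-p(1-\tfrac1n)\big)\ge\tfrac12\big(p(Y)-p(1)\big)\ge(n-1)(Y-1).$$

In both cases $W$ does not increase. $\Box$

### Proof of Theorem 4

Let $b_j(y):=\sigma(y)-\frac{n-1}n+h_j(y)$. This is the value of $t_j$ when the others announce $y$ and the project takes place.

Take $i\ne j$, types with $\theta_j=1$, and an order in which $i$ is last. If the others are truthful, then $s_i$ announces $1$, and the project takes place whatever $i$ announces. So by harmlessness $b_j$ does not decrease when any one of its arguments is raised to $1$. Together with feasibility at $\mathbf 1$, this gives

$$b_j(y)\le b_j(\mathbf 1)\ \text{ for all }y,\qquad\sum_jb_j(\mathbf 1)\le0. \tag{12}$$

(i) At the test vector $x^{\{i\}}$ the project takes place. By (12),

$$-W(x^{\{i\}})\le(n-1)\varepsilon-\frac{n-1}n+h_i(\varepsilon,\dots,\varepsilon)+\sum_{j\ne i}b_j(\mathbf 1).$$

Feasibility at $x^\emptyset$ gives $\sum_ih_i(\varepsilon,\dots,\varepsilon)\le0$. Summing over $i$ and using (12) again, we obtain

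$$\sum_iW(x^{\{i\}})\ge(n-1)(1-n\varepsilon).$$

Each $x^{\{i\}}$ is an outcome of $s$, so the claim follows by letting $\varepsilon\to0$.

(ii) By anonymity and (12), $b_j(\mathbf 1)\le0$. Hence $h_j(y)\le\frac{n-1}n-\sigma(y)$ for all $y$.

Now let $\sigma(y)<1$. Take $\theta_j=0$, $\theta_{-j}=y$, and let any $i\ne j$ be last. Then $s_i$ announces $0$. By harmlessness $h_j$ does not decrease when an entry of $y$ is lowered to $0$. So $h_j(y)\le h_j(\mathbf 0)$, and $h_j(\mathbf 0)\le0$ by anonymity and feasibility at $\mathbf 0$.

For $\sigma(y)\ge1$ the first of these two bounds is already negative. Consequently, for all $y$,

$$h_j(y)\le\min\Big(0,\frac{n-1}n-\sigma(y)\Big)=h_j^p(y). \qquad\Box$$
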